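# Spectral Neural Networks: The Cost of Many Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spectral Neural Network (SNN) replaces a table of eigenvectors by a network with $r$ outputs, trained with a loss that is invariant under rotations of these outputs. Existing approximation theory fixes $r$ and builds one subnetwork per eigenvector. We ask how the size of the network must grow with $r$, and whether the freedom to rotate saves weights. On a closed manifold of dimension $m\ge2$, and up to logarithmic factors, we show that $r^{2-2/m}$ weights suffice to output a rotation of the first $r$ eigenfunctions, and that $r^{2-1/m}$ suffice to output the eigenfunctions themselves. At polylogarithmic depth both exponents are optimal in the worst case, even when the eigenvalues are simple. Global minimizers of the SNN loss enjoy a similar saving. The lower bounds rest on a second result: every orthonormal basis of spherical harmonics of bounded degree is a limit of eigenbases with simple eigenvalues.

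## 1. Introduction

Spectral methods describe a data set through the leading eigenvectors of a similarity matrix. One reason to learn these eigenvectors with a neural network is memory, since the network may be much smaller than the table it replaces. This matters most when many eigenvectors are wanted.

We work in the setting of Li, Sonthalia and García Trillos [LSG23]. Points $x_1,\dots,x_n$ are sampled from an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$. Let $\mathbf G_{ij}=\eta(|x_i-x_j|/\varepsilon)$, let $\mathbf D$ be the degree matrix of $\mathbf G$, and fix $a>1$. An SNN is a network $f_\theta:\mathbb R^d\to\mathbb R^r$ trained to minimize $\ell(\mathbf Y_\theta)$, where $\mathbf Y_\theta$ has rows $f_\theta(x_i)$ and

$$\ell(\mathbf Y)=\|\mathbf Y\mathbf Y^\top-\mathcal A_n\|_{\rm F}^2,\qquad \mathcal A_n=\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}+a\mathbf I. \tag{1.1}$$

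Let $\sigma_1(\mathcal A_n)\ge\sigma_2(\mathcal A_n)\ge\cdots$ be the eigenvalues of $\mathcal A_n$, with orthonormal eigenvectors $v_i$. Let $\mathbf Y^*$ have columns $\sqrt{\sigma_i(\mathcal A_n)}\,v_i$ for $i\le r$. Given an eigengap, the minimizers of $\ell$ over $\mathbb R^{n\times r}$ are the matrices $\mathbf Y^*\mathbf O$ with $\mathbf O$ in the orthogonal group $\mathbb O_r$.

The approximation theory of [LSG23] takes $\mathbf O=\mathbf I$ and stacks $r$ scalar networks. Since the $r$-th eigenfunction oscillates at scale $r^{-1/m}$, this construction spends at least order $r^2$ weights. The rotation appears there only as an ambiguity to be factored out. Yet the network is free to choose whichever rotation is cheapest to represent. This suggests three questions.

> **Q1** When $r$ is large, how many weights are needed to output some orthonormal basis of the span of the first $r$ eigenfunctions?
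>
> **Q2** Do global minimizers of (1.1) benefit from this freedom?
>
> **Q3** Is it strictly more expensive to output the eigenfunctions themselves?

**Contributions.** We answer the three questions for ReLU networks with bounded weights and polylogarithmic depth. Up to logarithmic factors, the worst-case number of weights is as follows.

| Target | Dimension $m\ge 2$ | Surfaces |
|---|---|---|
| First $r$ eigenfunctions, up to rotation | $r^{2-2/m}$ | $r$ |
| First $r$ eigenfunctions, individually | $r^{2-1/m}$ | $r^{3/2}$ |

The upper bounds come from an area law. A spectral projector couples a region of $\mathcal M$ to its complement through a number of modes governed by the region's boundary. The span of the eigenfunctions therefore has an orthonormal basis that can be assembled along a tree of regions, with few values passed from each region to its parent. The lower bounds come from second-order perturbations of the uniform density on the sphere.

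Our results are:

- The two upper bounds, for every smooth density and any inverse polynomial accuracy, with no eigengap assumption (Theorem 2.1).
- A guarantee for global minimizers of (1.1). On a surface, $\varepsilon^{-2-o(1)}$ weights suffice for as many as order $\varepsilon^{-2}$ eigenvectors (Theorem 2.2). This is essentially the budget that [LSG23] allots to one eigenvector.
- Matching lower bounds (Theorem 3.1), and the result on spherical harmonics behind them (Theorem 3.2).

### 1.1. Related work

**Neural eigensolvers.** The spectral contrastive loss is due to HaoChen et al. [HWGM21]. The closest approximation results are [LSG23] and, for augmentation graphs, [LN25]. They combine spectral convergence with approximation of functions on manifolds, as in [CJLZ22], and do not determine the dependence on $r$. Other methods break the rotation invariance in order to learn ordered eigenfunctions [PPA+19, RXE+24]. Theorem 3.1 quantifies what this can cost.

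**Fast manifold harmonic transforms.** Beckman, Potter and O'Neil [BPO26] compress the matrix of Laplace–Beltrami eigenfunctions by a butterfly factorization. They prove rank and complexity bounds on the flat two-torus and conjecture that these extend to the general case. We use a different factorization and prove bounds on every closed manifold of dimension at least two.

**Compression of spectral projectors.** Our upper bounds build on known ideas. Rational approximation gives low off-diagonal ranks for spectral projectors of banded matrices [KŠ17], and compressed bases for their ranges are computed in [ŠK18]. Lemma B.2 is a displacement-rank estimate in the spirit of [BT17]. Repeatedly removing nearly filled and nearly empty local modes is the idea of Fishman and White [FW15]. Lemma B.3 is a version on a tree, with error bounds. The exponent $2-2/m$ is familiar from nested dissection [Geo73].

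**Splitting multiple eigenvalues.** The control of a multiple eigenvalue by first-order perturbations is the subject of the strong Arnold hypothesis [CdV88]. First order cannot give our lower bounds. On the sphere it sees only $O(r)$ coefficients of the perturbation, while we must prescribe order $r^{2-1/m}$ parameters.

## 2. Spectral approximation with many outputs

**Assumption 2.1.** The manifold $\mathcal M$ is smooth, compact, connected and without boundary, and $m\ge2$. The points $x_i$ are independent samples from a smooth positive density $\rho$.

We write $\mathcal F(r,\kappa,L,N)$ for the ReLU networks $\mathbb R^d\to\mathbb R^r$ with at most $L$ layers and at most $N$ nonzero weights, biases included, each of absolute value at most $\kappa$. This is the class of [LSG23] without the width constraint.

### 2.1. Approximation with multilayer ReLU networks

The continuum counterpart of the normalized graph Laplacian is [GS18]

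$$\Delta_\rho f=-\rho^{-3/2}\operatorname{div}\big(\rho^2\nabla(f/\sqrt\rho)\big).$$

Let $0=\sigma_1<\sigma_2\le\cdots$ be its eigenvalues. Let $f_1,f_2,\dots$ be any corresponding orthonormal eigenbasis of $L^2(\rho)$, and set $F_r=(f_1,\dots,f_r)^\top$.

**Theorem 2.1 (Many eigenfunctions with few weights).** *Under Assumption 2.1, for every $A>0$ there is a constant $C$ such that the following hold for all $r\ge2$, with $L=C\log^{c_m}r$.*

1. *There are $\mathbf O\in\mathbb O_r$ and $f_\theta\in\mathcal F(r,1,L,Lr^{2-2/m})$ with $\sup_{\mathcal M}|f_\theta-\mathbf OF_r|\le r^{-A}$.*
2. *There is $f_\theta\in\mathcal F(r,1,L,Lr^{2-1/m})$ with $\sup_{\mathcal M}|f_\theta-F_r|\le r^{-A}$.*

*The exponent $c_m$ depends only on $m$. The constant $C$ depends on $\mathcal M$, $A$, a lower bound for $\rho$, and bounds on finitely many derivatives of $\rho$.*

The auxiliary results are collected in Appendices A and B, and the proof is in Appendix C.

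**Remark 2.1.** A network with $r$ nonzero outputs has at least $r$ weights. Part 1 is therefore optimal up to logarithms on every surface and for every density.

**Remark 2.2.** The construction does not hide information in the digits of real numbers. By the rounding estimate in Appendix F, polylogarithmically many bits per weight suffice.

### 2.2. Approximation with global minimizers of SNN's objective

We now turn to Q2. Here we need a smooth kernel, which [LSG23] does not require.

**Assumption 2.2.** The function $\eta$ is non-increasing, $\eta(1/2)>0$, $\eta=0$ on $[1,\infty)$, and $x\mapsto\eta(|x|)$ is smooth.

**Theorem 2.2 (Global minimizers recover many eigenvectors).** *Under Assumptions 2.1 and 2.2, for all $A,\tau>0$ there are $c,C>0$ such that, for $\varepsilon<c$, the following holds with probability at least $1-C\varepsilon^{-m}\exp(-cn\varepsilon^m)$. Let $r<n$ be any index with*

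$$\sigma_r(\mathcal A_n)-\max\{a,\sigma_{r+1}(\mathcal A_n)\}\ge\varepsilon^A. \tag{2.1}$$

*Let $L\ge C\log^{c_m}(1/\varepsilon)$ and $N\ge\varepsilon^{-m-\tau}r^{(m-2)/(m-1)}$. Then every minimizer $f_{\theta^*}$ of $\ell(\mathbf Y_\theta)$ over $\mathcal F(r,1,L,N)$ satisfies*

$$\min_{\mathbf O\in\mathbb O_r}\|\mathbf Y_{\theta^*}-\mathbf Y^*\mathbf O\|_{\rm F}\le\varepsilon^A.$$

The proof is in Appendix D.

**Remark 2.3.** The corresponding result in [LSG23, Section 2.2] treats fixed $r$ and needs $n\varepsilon^{m+4}$ to be large. It uses at least order $r\varepsilon^{-m}$ weights, and its error bound is at best of order $\varepsilon^2$. Theorem 2.2 is uniform in $r$ and applies once $n\varepsilon^m\ge C\log n$. For $A>m$, some $r$ of order $\varepsilon^{-m}$ satisfies (2.1), as shown in Remark D.1. On surfaces the exponent in $N$ therefore cannot be lowered below $2$.

## 3. The price of removing the rotation

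In this section $\mathcal M=S^m\subset\mathbb R^{m+1}$, and $\rho_0$ is the uniform density. Let $H_l$ be the space of real spherical harmonics of degree $l$, and let $D_l=\dim H_l\asymp(1+l)^{m-1}$. Call $r$ *central* if

$$r=D_0+\dots+D_{k-1}+s\quad\text{with}\quad D_k/4\le s\le3D_k/4.$$

Asymptotically, half of all integers are central.

Fix any $C^\infty$ neighbourhood $\mathcal U$ of $\rho_0$. Let $\mathcal U_r$ consist of the densities in $\mathcal U$ whose first $r+1$ eigenvalues are simple. For these densities $F_r$ is unique up to signs, and the eigengap hypothesis of [LSG23] holds.

**Theorem 3.1 (Both exponents are optimal).** *There is $c>0$, depending only on $m$, with the following property. Let $\kappa\ge1$ and $r\ge m+2$. Suppose that for every $\rho\in\mathcal U_r$ there are $f_\theta\in\mathcal F(r,\kappa,L,N)$ and $\mathbf O\in\mathbb O_r$ with $\|f_\theta-\mathbf OF_r\|_{L^2(\rho)}\le10^{-3}$.*

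1. *If $r$ is central, then $NL\log(2\kappa N)\ge c\,r^{2-2/m}$.*
2. *If $\mathbf O$ can always be taken diagonal, then $NL\log(2\kappa N)\ge c\,r^{2-1/m}$.*

The constant in Theorem 2.1 is uniform over a small enough $\mathcal U$, so the two theorems match. This answers Q3: in the worst case, giving up the rotation multiplies the size by $r^{1/m}$, up to logarithms.

The lower bounds count the possible targets $F_r$. The next result shows that there are as many of them as the multiplicities of the sphere allow.

**Theorem 3.2 (Every basis of spherical harmonics occurs).** *Let $m\ge2$ and $k\ge1$. Choose any $L^2(\rho_0)$-orthonormal basis in each of $H_0,\dots,H_k$, and list these functions by increasing degree as $\phi_1,\dots,\phi_D$. There are densities $\rho_t$ converging to $\rho_0$ in $C^\infty$ such that the first $D$ eigenvalues of $\Delta_{\rho_t}$ are simple and, for suitable signs, the corresponding eigenfunctions converge in $L^2$ to $\phi_1,\dots,\phi_D$.*

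Theorem 3.2 is proved in Appendix E, and Theorem 3.1 in Appendix F.

**Remark 3.1.** Theorem 3.1 is a minimax statement. The hard densities depend on $r$, and their eigengaps may be extremely small. We do not claim the same lower bounds for a fixed generic density.

## 4. Conclusions

The invariance of the SNN loss has a precise value in approximation theory: it lowers the worst-case cost of $r$ eigenfunctions from $r^{2-1/m}$ to $r^{2-2/m}$ weights. On surfaces this leaves only polylogarithmically many weights per output.

Two questions remain open. The first is the true cost for a fixed generic density when $m\ge3$. The second concerns training. Our networks are wired along a tree of regions of the data manifold, and we do not know whether gradient methods on this architecture reach a global minimizer.

## Appendix A. ReLU networks for local features

Throughout, $h$ is a small length scale. The symbol $\Lambda$ denotes a quantity bounded by $C\log^{c_m}(1/h)$, and may change from line to line. Unless stated otherwise, constants and the smallness threshold for $h$ may depend on the fixed data and on the accuracy exponents.

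The identity $t=t_+-(-t)_+$ carries a value through a layer with $O(1)$ unit weights. We use it to compose networks, equalize depths and apply linear maps exactly.

Let $Z$ be a maximal $h$-separated subset of $\mathcal M$ for the Euclidean distance, so that $|Z|\le Ch^{-m}$. For $z\in Z$ and $I\subset Z$ define

$$U_z=\{x\in\mathcal M:|x-z|\le2h\},\qquad b_z(x)=\Big(1-\frac{|x-z|^2}{4h^2}\Big)_+^3,$$

$$\psi_z=\frac{b_z}{\sum_{z'}b_{z'}},\qquad \chi_I=\sum_{z\in I}\psi_z.$$

On $\mathcal M$ the denominator lies in $[1/4,C_*]$ for a constant $C_*$. Hence $\psi_z\ge c$ where $|x-z|\le h$, and $\|\chi_I\|_{C^2}\le Ch^{-2}$.

Let $\pi_z$ be the orthogonal projection onto $T_z\mathcal M\cong\mathbb R^m$. Let $\mathcal P_z$ be the space of polynomials of degree at most $q=\lceil\log(1/h)\rceil$ in the variable $\pi_z(x-z)/h$. Its dimension is at most $\Lambda$.

**Lemma A.1.** *Fix $B>0$. If $p\in\mathcal P_z$ has coefficients bounded by $h^{-2B}$, then some network in $\mathcal F(1,1,\Lambda,\Lambda)$ approximates $\psi_zp$ within $h^B$ on $\mathcal M$.*

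*Proof.* Put $s=\max\{1/4,\sum_{|z'-z|\le4h}b_{z'}\}$, so that $\psi_zp=b_zp/s$. Replace $1/s$ by $C\log(1/h)$ terms of the series $C_*^{-1}\sum_i(1-s/C_*)^i$. This changes the function by at most $h^B/2$.

The result is computed by $\Lambda$ sums, products and positive parts. All constants and intermediate values are bounded by $e^\Lambda$, so an error in one operation is amplified by at most $e^\Lambda$.

By [Yar17, Proposition 3] and its construction, multiplication on $[-1,1]^2$ is approximated within $\xi$ by a network with $O(\log(1/\xi))$ bounded weights. Rescale it and take $\xi=e^{-\Lambda}$ small enough. We obtain the required accuracy with $L\le\Lambda$ layers and $\Lambda$ weights, each bounded by some power of two $\kappa\le e^\Lambda$.

Finally, divide every weight matrix by $\kappa$ and the $i$-th bias by $\kappa^i$. This divides the output by $\kappa^L$. We restore it with $O(L\log\kappa)$ doubling layers, each of which adds two copies of a value using unit weights. ∎

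## Appendix B. Auxiliary compression results

The $\delta$-rank $\operatorname{rk}_\delta T$ is the least rank of an operator within $\delta$ of $T$ in operator norm. It equals the number of singular values of $T$ greater than $\delta$.

### B.1. A tree of regions

For $I\subset Z$, let $\partial_wI$ be the set of $z\in Z$ within distance $w$ of both $I$ and $Z\setminus I$. Then

$$z\notin\partial_wI\quad\Longrightarrow\quad\chi_I(x)=\mathbf 1_I(z)\ \text{ whenever }|x-z|\le w-2h. \tag{B.1}$$

**Lemma B.1.** *There is a tree of subsets of $Z$ with root $Z$ and singleton leaves, in which every inner node is partitioned by at most $b$ children. The nodes between the root and the leaves form generations $j=0,\dots,\lceil\log_2(1/h)\rceil$. Generation $j$ has at most $C2^{jm}$ nodes, and each of them satisfies*

$$|\partial_wI|\le C(w/h)^m(2^{-j}/h)^{m-1}\qquad(h\le w\le1).$$

*Here $b$ and $C$ depend only on $\mathcal M$.*

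*Proof.* Triangulate $\mathcal M$ smoothly [Whi40] and cut each simplex into $m+1$ cubes. This writes $\mathcal M$ as a finite union of bi-Lipschitz images of $[0,1]^m$ with disjoint interiors. Subdivide them dyadically, and assign each $z$ to one cube of the last generation that contains it. Such a cube receives $O(1)$ points. The node of a cube $Q$ consists of the points assigned to $Q$ or to its descendants. Empty nodes are discarded.

If $z\in\partial_wI$, a geodesic between the nearby points of $I$ and $Z\setminus I$ meets $\partial Q$. So $z$ is within $Cw$ of $\partial Q$. Cover $\partial Q$ by $C(2^{-j}/h)^{m-1}$ balls of radius $h$. Each ball, enlarged to radius $Cw$, contains at most $C(w/h)^m$ points of $Z$. ∎

### B.2. From commutators to projectors

**Lemma B.2.** *Let $P$ be self-adjoint. Let $\Pi$ be the orthogonal projector onto the span $V$ of $r$ orthonormal eigenvectors with eigenvalues in $[s_0,s_1]$. Assume that the spectrum of $P_\perp=P|_{V^\perp}$ is at distance at least $\gamma>0$ from $[s_0,s_1]$. Let $\chi$ be an operator mapping $V$ into the domain of $P$, and put $R=(1-\Pi)[P,\chi]\Pi$. Then, for $\delta>0$ and every integer $J\ge1$,*

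$$\operatorname{rk}_{\delta'}\big((1-\Pi)\chi\Pi\big)\le CJ\log\Big(2+\frac{s_1-s_0}\gamma\Big)\operatorname{rk}_\delta R,\qquad\delta'=\frac{2\sqrt r}\gamma\big(\delta+2^{-J}\|R\|\big).$$

*Proof.* If $u\in V$ and $Pu=\sigma u$, then $(1-\Pi)\chi u=(P_\perp-\sigma)^{-1}Ru$.

Partition $[s_0,s_1]$ into $C\log(2+(s_1-s_0)/\gamma)$ intervals, growing dyadically away from the endpoints, each no longer than its distance to the spectrum of $P_\perp$. If $\sigma$ lies in the interval with midpoint $t$, then

$$\Big\|(P_\perp-\sigma)^{-1}-\sum_{i<J}(\sigma-t)^i(P_\perp-t)^{-i-1}\Big\|\le\frac{2^{-J}}\gamma,$$

and the sum has norm at most $2/\gamma$.

Choose $R_0:V\to V^\perp$ of rank $\operatorname{rk}_\delta R$ within $\delta$ of $R$. Let $\Pi_t$ be the spectral projector of the interval with midpoint $t$. The operator

$$\sum_t\sum_{i<J}(P_\perp-t)^{-i-1}R_0(P-t)^i\Pi_t$$

obeys the stated rank bound. On each of the $r$ eigenvectors it differs from $(1-\Pi)\chi$ by at most $\delta'/\sqrt r$. ∎

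### B.3. Orthonormal bases along a tree

Let $\mathcal H=\bigoplus_{z\in Z}\mathcal H_z$ be a sum of Hilbert spaces, and let $E_I$ project onto $\mathcal H_I=\bigoplus_{z\in I}\mathcal H_z$. Let $H$ be the height of the tree.

**Lemma B.3.** *Let $\Pi$ be an orthogonal projector of finite rank on $\mathcal H$. Suppose that finite-dimensional subspaces $\mathcal B_z\subset\mathcal H_z$ satisfy $\|\Pi|_{\mathcal H_z\ominus\mathcal B_z}\|\le\delta$. Then every inner node $I$ has mutually orthogonal subspaces*

$$\mathcal B_I,\ \mathcal W_I\ \subset\ \mathcal S_I:=\bigoplus_{I'\text{ child of }I}\mathcal B_{I'},\qquad\dim\mathcal B_I\le\operatorname{rk}_\delta\big((1-E_I)\Pi E_I\big).$$

*The spaces $\mathcal W_I$ are pairwise orthogonal, and the projector onto their sum is within $2(6\sqrt b)^H\delta$ of $\Pi$.*

*Proof.* Working upwards, we construct orthogonal decompositions $\mathcal H_I=\mathcal B_I\oplus\mathcal G_I\oplus\mathcal N_I$ with

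$$\|(1-\Pi)|_{\mathcal G_I}\|\le e_I,\qquad\|\Pi|_{\mathcal N_I}\|\le e_I.$$

At a leaf take $\mathcal G_z=0$ and $e_z=\delta$.

Suppose the children of $I$ satisfy these bounds with a common $e\ge\delta$. Let $\mathcal G$ and $\mathcal N$ be the sums of their respective spaces. These satisfy the same bounds with $\sqrt b\,e$. Write $\mathcal S=\mathcal S_I$, and denote orthogonal projectors by $P_{\mathcal S},P_{\mathcal G},P_{\mathcal N}$. Then

$$(1-P_{\mathcal S})\Pi P_{\mathcal S}=(1-E_I)\Pi P_{\mathcal S}-P_{\mathcal G}(1-\Pi)P_{\mathcal S}+P_{\mathcal N}\Pi P_{\mathcal S}.$$

So at most $\operatorname{rk}_\delta((1-E_I)\Pi E_I)$ singular values of the left side exceed $e'=(1+2\sqrt b)e$. The squares of its singular values are the numbers $t(1-t)$, where $t$ runs over the eigenvalues of $T=P_{\mathcal S}\Pi|_{\mathcal S}$.

Let $\mathcal B_I$ be spanned by the eigenvectors of $T$ with $t(1-t)>e'^2$. Among the others, those with $t\ge1/2$ span $\mathcal W_I$, and the rest span a space $\mathcal N'$. For $v\in\mathcal W_I$,

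$$\|(1-\Pi)v\|^2=\langle(1-T)v,v\rangle\le2e'^2\|v\|^2.$$

Likewise $\|\Pi v\|^2\le2e'^2\|v\|^2$ on $\mathcal N'$. Set $\mathcal G_I=\mathcal G\oplus\mathcal W_I$ and $\mathcal N_I=\mathcal N\oplus\mathcal N'$. We may take $e_I=\sqrt b\,e+\sqrt2\,e'\le6\sqrt b\,e$.

At the root $E_Z=1$, so $\mathcal B_Z=0$. Hence $\Pi-P_{\mathcal G_Z}=\Pi P_{\mathcal N_Z}-(1-\Pi)P_{\mathcal G_Z}$, which has norm at most $2e_Z$. Finally, $\mathcal G_Z=\bigoplus_I\mathcal W_I$. ∎

### B.4. From the tree to a network

Let $\nu$ be a probability measure on $\mathcal M$. Call a finite-dimensional space $V\subset L^2(\nu)$ *$\delta$-polynomial* if there are linear maps $T_z:V\to\mathcal P_z$ such that the coefficients of $T_zu$ are bounded by $\|u\|/\delta$ and

$$|u-T_zu|\le\delta\|u\|\qquad\nu\text{-a.e. on }U_z.$$

**Proposition B.4.** *There is $B_0$, depending only on $\mathcal M$, such that the following holds for $B>B_0$, small $h$, and $\delta=h^B$. Let $V$ be $\delta$-polynomial, with dimension $r\ge1$ and projector $\Pi$. Suppose that, for some $K\ge1$, every node $I$ of generation $j$ satisfies*

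$$\operatorname{rk}_\delta\big((1-\Pi)\chi_I\Pi\big)\le K(2^{-j}/h)^{m-1}. \tag{B.2}$$

*Then there are an orthonormal basis $w_1,\dots,w_r$ of $V$, at most $\Lambda h^{-m}$ features $\varphi_\alpha=\psi_{z(\alpha)}p_\alpha$, and a matrix $M$ with $r$ orthonormal rows, with the following properties.*

1. *Each $p_\alpha\in\mathcal P_{z(\alpha)}$ has coefficients bounded by $\delta^{-2}$, and $\|\varphi_\alpha\|_{L^2(\nu)}\le1$.*
2. *Multiplication by $M$ is computed exactly by a network with $\Lambda$ layers and at most*
$$\Lambda K^2h^{-m}\min\{h^{2-m},\,r^{(m-2)/(m-1)}\}$$
*weights, each bounded by $1$.*
3. *The polynomials $p_{iz}=\sum_{\alpha:z(\alpha)=z}M_{i\alpha}p_\alpha$ satisfy*
$$\Big\|\sum_\alpha M_{i\alpha}\varphi_\alpha-w_i\Big\|_{L^2(\nu)}^2\le\sum_z\int\psi_z|p_{iz}-w_i|^2\,d\nu\le h^{2(B-B_0)}.$$

*Proof.* Take $\mathcal H_z=L^2(\psi_z\nu)$. The map $\iota u=(u)_{z\in Z}$ is an isometry from $L^2(\nu)$ into $\mathcal H$. We apply Lemma B.3 to the projector $\tilde\Pi$ onto $\iota V$.

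*Leaves.* Let $\mathcal B_z$ be spanned by the left singular vectors of $T_z:V\to\mathcal H_z$ with singular value above $\delta$. Each of them equals $T_zu$ for some $\|u\|\le1/\delta$. We take these polynomials as the $p_\alpha$, which gives part 1. If $v\in\mathcal H_z\ominus\mathcal B_z$ and $u\in V$ are unit vectors, then $|\langle v,\iota u\rangle|\le|\langle v,T_zu\rangle|+\delta\le2\delta$. Thus $\|\tilde\Pi v\|\le2\delta$.

*Inner nodes.* The $z$-component of $E_I\iota u-\iota(\chi_Iu)$ is $(\mathbf 1_I(z)-\chi_I)u$. By (B.1) it vanishes unless $z\in\partial_{4h}I$. Replacing $u$ by $T_zu$ in these components shows that this operator on $V$ has $\delta$-rank at most $\Lambda|\partial_{4h}I|$.

Put $X=(1-\tilde\Pi)E_I\tilde\Pi$. Since $(1-\tilde\Pi)\iota=\iota(1-\Pi)$, hypothesis (B.2) and Lemma B.1 give $\operatorname{rk}_{2\delta}X\le\Lambda K(2^{-j}/h)^{m-1}$. Moreover,

$$(1-E_I)\tilde\Pi E_I=(1-E_I)(X^*-X)E_I.$$

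The left side has rank at most $r$, so its $4\delta$-rank is at most

$$k_j=\Lambda K\min\{r,(2^{-j}/h)^{m-1}\}.$$

*The basis.* Apply Lemma B.3 with $4\delta$ in place of $\delta$. Since $H\le\log_2(1/h)+3$, the projector onto $\mathcal W=\bigoplus_I\mathcal W_I$ is within $\frac12h^{B-B_0}$ of $\tilde\Pi$, where $B_0$ depends only on $b$. In particular $\dim\mathcal W=r$, and so $r\le\Lambda h^{-m}$.

Pairing principal vectors gives an isometry $\mathcal W\to\iota V$ that moves unit vectors by at most $h^{B-B_0}$. Choose an orthonormal basis in each $\mathcal W_I$. Let the rows of $M$ be the coordinates of these vectors in the basis $(p_\alpha)$, and let $\iota w_i$ be their images. This proves the second inequality in part 3. The first is Jensen's inequality.

*The network.* Fix orthonormal bases of all the $\mathcal B_I$. The coordinates of a vector along $\mathcal B_I\oplus\mathcal W_I$ are obtained from its coordinates along $\mathcal S_I$ by a matrix with orthonormal rows. In generation $j$ this matrix has $O(k_j^2)$ entries, and at the root it has $O(k_0^2)$.

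With $t=2^{-j}/h\le1/h$ we have $2^{jm}t^m=h^{-m}$ and

$$\min\{r,t^{m-1}\}^2\le t^m\min\{r,h^{1-m}\}^{(m-2)/(m-1)}.$$

Summing $2^{jm}k_j^2$ over the generations gives part 2. Carrying the outputs to the last layer costs a further $\Lambda r\le\Lambda h^{-m}$ weights. ∎

## Appendix C. Proof of Theorem 2.1

The unitary map $f\mapsto\sqrt\rho f$, from $L^2(\rho)$ to $L^2(\mathcal M)$, conjugates $\Delta_\rho$ to

$$-\Delta+\frac{\Delta\rho}\rho. \tag{C.1}$$

By [Hör68], the number of eigenvalues of $-\Delta$ below $\lambda^2$ is $c_{\mathcal M}\lambda^m+O(\lambda^{m-1})$. A bounded potential moves each eigenvalue by a bounded amount. Therefore $\lambda_j=\sqrt{\sigma_j}$ satisfies

$$\lambda_r\le Cr^{1/m},\qquad\#\{j:|\lambda_j-k|\le2\}\le C(1+k)^{m-1}\quad(k\ge0). \tag{C.2}$$

**Lemma C.1.** *Let $B\ge2m$. For small $h$, the span of the eigenfunctions with $\lambda_j\le1/h$ is $h^B$-polynomial in $L^2(\rho)$. In addition, $|\nabla(u-T_zu)|\le h^B\|u\|$ on $U_z$.*

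*Proof.* Use the chart $y=\pi_z(x-z)$ on a ball of fixed radius, and a cutoff $\zeta$ equal to $1$ on the ball of half that radius. All estimates are uniform in $z$. Let $P^t$ be the formal transpose of $\Delta_\rho$ in this chart, with principal symbol $p(y,\xi)\asymp|\xi|^2$.

Let $f$ be a normalized eigenfunction with eigenvalue $\sigma\le h^{-2}$. Choose $C_1$ so that $p\ge2\sigma$ for $|\xi|\ge C_1/h$. For such $\xi$ and any smooth $g$ supported in the chart,

$$(P^t-\sigma)\Big(e^{-iy\cdot\xi}\frac g{p-\sigma}\Big)=e^{-iy\cdot\xi}(g-g'),\qquad\|g'\|_{C^k}\le C_k|\xi|^{-1}\|g\|_{C^{k+2}}.$$

The left side integrates to zero against $f$, so $\widehat{gf}(\xi)=\widehat{g'f}(\xi)$. Iterating from $g=\zeta$ gives $|\widehat{\zeta f}(\xi)|\le C_k|\xi|^{-k}$ for every $k$. These frequencies thus contribute less than any power of $h$, in $C^1$, to the Fourier inversion formula for $\zeta f$.

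For $|\xi|\le C_1/h$ we have $|\widehat{\zeta f}|\le C$. In this range replace $e^{iy\cdot\xi}$ by its Taylor polynomial of degree $q$. This defines $T_zf\in\mathcal P_z$, with coefficients $O(h^{-m})$. On $|y|\le2h$ the $C^1$ error is at most $Ch^{-m-1}(2C_1)^q/q!$. This too is smaller than any power of $h$, because $q\ge\log(1/h)$.

Extend $T_z$ linearly. By (C.2), this multiplies the bounds by at most $Ch^{-m/2}$. ∎

*Proof of Theorem 2.1.*

**Step 1: cutting the spectrum at gaps.** By (C.2), each interval $[k,k+1]$ with integer $k\ge0$ contains a point $t_k$ at distance at least $c(1+k)^{1-m}$ from every $\lambda_j$. Put $t_{-1}=-1$. Choose $k_*$ with $t_{k_*-1}<\lambda_r<t_{k_*}$, so that $k_*\le Cr^{1/m}$. Set $h=c_0r^{-1/m}$, with $c_0$ so small that $t_{k_*}\le1/h$ and all the smallness conditions below hold.

For $-1\le k<k'\le k_*$, let

$$V_{k,k'}=\operatorname{span}\{f_j:t_k<\lambda_j<t_{k'}\}.$$

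This space has dimension at most $Ch^{-m}$. Its eigenvalues are separated from the rest of the spectrum by at least $\gamma=h^{2m}$.

**Step 2: the area law.** Let $V=V_{k,k'}$ be nonzero, and let $I$ be a node of generation $j$. The commutator $[\Delta_\rho,\chi_I]$ is a first-order differential operator with coefficients $O(h^{-2})$. Its norm on $V$ is therefore $O(h^{-3})$. By (B.1),

$$[\Delta_\rho,\chi_I]u=\sum_{z\in\partial_{5h}I}\psi_z[\Delta_\rho,\chi_I]u.$$

In each term replace $u$ by $T_zu$, using Lemma C.1 with an exponent $B'$. This shows that the commutator, restricted to $V$, has $Ch^{B'-2}$-rank at most $\Lambda(2^{-j}/h)^{m-1}$.

Given $B$, take $B'$ large and apply Lemma B.2 with $J=\lceil C\log(1/h)\rceil$. We obtain (B.2) with $K=\Lambda$.

**Step 3: a network for $V$.** Apply Proposition B.4. Its part 3 gives

$$\|p_{iz}-T_zw_i\|_{L^2(\psi_z\rho)}\le2h^{B-B_0}.$$

Any polynomial $p$ of degree at most $q$ satisfies $\sup_{|y|\le2}|p|\le C_m^q\|p\|_{L^2(|y|\le1/2)}$, as one sees by a Legendre expansion on an inscribed cube. Recall that $\psi_z\ge c$ where $|x-z|\le h$. Hence, on $U_z$,

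$$|p_{iz}-w_i|\le CC_m^qh^{B-B_0-m/2}+h^B\le h^{B-B_1},$$

with $B_1$ independent of $B$.

Compute the features by Lemma A.1 and then multiply by $M$. The resulting network has $\Lambda$ layers and at most $\Lambda h^{2-2m}\le\Lambda r^{2-2/m}$ weights, each bounded by $1$. For $B$ large, it approximates $(w_i)$ uniformly within any prescribed power of $h$.

**Step 4: assembly.** By (C.2), $\dim V_{k-1,k}\le Cr^{1-1/m}$. One dense orthogonal layer, with $Cr^{2-2/m}$ weights, converts the basis of $V_{k-1,k}$ from Step 3 into the eigenfunctions themselves.

For part 1, use Step 3 on $V_{-1,k_*-1}$. Add the eigenfunctions $f_j$ with $j\le r$ from the single window $V_{k_*-1,k_*}$. Together these form an orthonormal basis of $\operatorname{span}(f_1,\dots,f_r)$.

For part 2, run the networks of all $k_*+1\le Cr^{1/m}$ windows in parallel, and keep the first $r$ outputs. ∎

## Appendix D. Proof of Theorem 2.2

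**Lemma D.1.** *For every $\mathbf Y\in\mathbb R^{n\times r}$,*

$$2(\sqrt2-1)\big(\sigma_r(\mathcal A_n)-\sigma_{r+1}(\mathcal A_n)\big)\min_{\mathbf O}\|\mathbf Y-\mathbf Y^*\mathbf O\|_{\rm F}^2\le\ell(\mathbf Y)-\ell(\mathbf Y^*)\le\|\mathbf Y\mathbf Y^\top-\mathbf Y^*\mathbf Y^{*\top}\|_{\rm F}^2.$$

*Proof.* Write $X=\mathbf Y\mathbf Y^\top$, $X_*=\mathbf Y^*\mathbf Y^{*\top}$ and $\mathcal A_\perp=\mathcal A_n-X_*\succeq0$. Then

$$\ell(\mathbf Y)-\ell(\mathbf Y^*)=\|X-X_*\|_{\rm F}^2-2\langle X,\mathcal A_\perp\rangle.$$

This gives the upper bound, as in [LSG23].

Let $t=\sigma_{r+1}(\mathcal A_n)/\sigma_r(\mathcal A_n)>0$. The matrix $X_*$ is also a best rank-$r$ approximation of $X_*+\mathcal A_\perp/t$. The same identity for that matrix yields $2\langle X,\mathcal A_\perp\rangle\le t\|X-X_*\|_{\rm F}^2$. So the excess loss is at least $(1-t)\|X-X_*\|_{\rm F}^2$. We conclude with [TBS+16, Lemma 5.4], which gives

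$$\|X-X_*\|_{\rm F}^2\ge2(\sqrt2-1)\,\sigma_r(\mathcal A_n)\min_{\mathbf O}\|\mathbf Y-\mathbf Y^*\mathbf O\|_{\rm F}^2.\qquad∎$$

*Proof of Theorem 2.2.* By Lemma D.1 and (2.1), it suffices to find one network in the class with $\|\mathbf Y_\theta-\mathbf Y^*\mathbf O\|_{\rm F}\le\varepsilon^{2A}$ for some $\mathbf O$. A minimizer then has excess loss $O(\varepsilon^{4A})$, and hence squared distance $O(\varepsilon^{3A})$.

Chernoff's bound and a union bound over a net give the following, with the stated probability:

> (E) Every ball centred on $\mathcal M$ with radius between $\varepsilon/4$ and $\varepsilon$ contains between $cn\varepsilon^m$ and $Cn\varepsilon^m$ sample points.

The rest of the proof is deterministic. Let $\nu$ be the empirical measure, $P=\mathcal A_n-a\mathbf I$, and $h=\varepsilon^{1+\tau/(4m)}$. Let $V$ be the span of the top $r$ eigenvectors. We have $\|P\|\le1$, and (E) gives $\|P\|_{\rm F}^2\le C\varepsilon^{-m}$. By (2.1), $r\le C\varepsilon^{-m-2A}$.

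**Step 1: local polynomials.** Put $\deg(x)=\sum_j\eta(|x-x_j|/\varepsilon)$. For any $v\in L^2(\nu)$, the vector $Pv$ is the restriction to the data of

$$x\longmapsto\deg(x)^{-1/2}\sum_j\eta(|x-x_j|/\varepsilon)\deg(x_j)^{-1/2}v(x_j).$$

By (E) and the Cauchy–Schwarz inequality, the derivatives of order $s$ of this function are bounded by $C_s\varepsilon^{-s-m/2}\|v\|$. Let $\mathcal T_zv\in\mathcal P_z$ be its Taylor polynomial of degree $s-1$ at $z$. The coefficients are $O(\varepsilon^{-m/2}\|v\|)$, and on $U_z$

$$|Pv-\mathcal T_zv|\le C_s(h/\varepsilon)^s\varepsilon^{-m/2}\|v\|. \tag{D.1}$$

Every $u\in V$ equals $Pv$ for a unique $v\in V$, and $\|v\|\le\varepsilon^{-A}\|u\|$. Taking $s$ large shows that $V$ is $h^B$-polynomial for any prescribed large $B$.

**Step 2: the area law.** The matrix $P$ has range of interaction $\varepsilon$. By (B.1),

$$[P,\chi_I]u=[P,\chi_I]\sum_{z\in\partial_{\varepsilon+4h}I}\psi_zu.$$

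Also $\|[P,\chi_I]\|\le2$. Replace $u$ in each term by its local polynomial, with a sufficiently large accuracy exponent. Then apply Lemma B.1, and Lemma B.2 with $\gamma=\varepsilon^A$. This gives (B.2) with $K=\Lambda(\varepsilon/h)^m$. Proposition B.4 now provides $w_i$, $\varphi_\alpha$ and $M$.

**Step 3: the eigenvalue scaling.** The matrix with columns $n^{-1/2}\mathcal A_n^{1/2}w_i$ equals $\mathbf Y^*\mathbf O$ for some $\mathbf O\in\mathbb O_r$. It therefore remains to approximate the modified features $\mathcal A_n^{1/2}\varphi_\alpha$.

Since $a>1$, the binomial series gives a polynomial $Q$ of degree $O(\log(1/h))$ with

$$\|\mathcal A_n^{1/2}-\sqrt a\,\mathbf I-PQ(P)\|\le h^B,\qquad\|Q(P)\|\le C.$$

The vector $v_\alpha=Q(P)\varphi_\alpha$ has bounded norm and is supported within distance $\Lambda\varepsilon$ of $z(\alpha)$. By (D.1),

$$\Big\|\mathcal A_n^{1/2}\varphi_\alpha-\sqrt a\,\varphi_\alpha-\sum_z\psi_z\mathcal T_zv_\alpha\Big\|_{L^2(\nu)}\le Ch^B.$$

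The sum has at most $\Lambda(\varepsilon/h)^m$ nonzero terms, and Lemma A.1 applies to each of them.

Feed these approximations into $M$ and multiply the output by $n^{-1/2}$. Both $r$ and the number of features are polynomial in $1/\varepsilon$, so the Frobenius error is at most $\varepsilon^{2A}$ once $B$ is large. The depth is $\Lambda$. For small $\varepsilon$, the number of weights is at most

$$\Lambda(\varepsilon/h)^{2m}h^{-m}r^{(m-2)/(m-1)}\le\varepsilon^{-m-\tau}r^{(m-2)/(m-1)}.\qquad∎$$

**Remark D.1.** Choose $c\varepsilon^{-m}$ balls of radius $\varepsilon/4$, centred on $\mathcal M$, at mutual distance greater than $\varepsilon$. Under (E), their indicator vectors are orthogonal and $P$-orthogonal, with Rayleigh quotients at least some $c'>0$. Thus $P$ has at least $c\varepsilon^{-m}$ eigenvalues in $[c',1]$. By the Frobenius bound, at most $C\varepsilon^{-m}$ of its eigenvalues exceed $c'/2$. So $[c'/2,c']$ contains a spectral gap of length at least $c\varepsilon^m$. For $A>m$, condition (2.1) therefore holds for some $r\asymp\varepsilon^{-m}$.

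## Appendix E. Proof of Theorem 3.2

Let $P_l$ project onto $H_l$, and put

$$\mu_l=l(l+m-1),\qquad G_l=\sum_{j\ne l}(\mu_j-\mu_l)^{-1}P_j.$$

We repeatedly use the fact that multiplication by an element of $H_l$ changes degrees by at most $l$.

Let $W$ be a finite sum of harmonics of degree greater than $2k$, acting by multiplication. Then $P_lWP_l=0$ for $l\le k$. The second-order perturbation matrices are

$$Q_l(W)=-P_lWG_lWP_l.$$

Let $\mathcal S$ be the direct sum, over $l\le k$, of the spaces of traceless symmetric operators on $H_l$. Let $Q(W)\in\mathcal S$ collect the traceless parts of the $Q_l(W)$. We show that the quadratic map $Q$ is onto.

**Lemma E.1.** *For every $J>2k$, the values of $Q$ on finite sums of harmonics of degree at least $J$ span $\mathcal S$.*

*Proof.* Suppose that a nonzero $(K_l)\in\mathcal S$ is orthogonal to all these values. Diagonalize each $K_l$ and write its kernel as $K_l(x,y)=\sum_i\beta_{li}\phi_{li}(x)\phi_{li}(y)$. Let $l_*$ be the largest $l$ with $K_l\ne0$.

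**Step 1: an identity between kernels.** The symmetric operator $\mathcal K=\sum_{l,i}\beta_{li}\phi_{li}G_l\phi_{li}$ satisfies $\langle W,\mathcal KW\rangle=0$ whenever all degrees in $W$ are at least $J$. It changes degrees by at most $2k$. By polarization it vanishes on $H_j$ for $j\ge J+2k$, so its kernel is a polynomial $R(x,y)$.

The Green operator $G_l$ has an integrable kernel $g_l(x\cdot y)$, continuous off the diagonal. Hence

$$\sum_{l\le l_*}K_l(x,y)\,g_l(x\cdot y)=R(x,y)\qquad(x\ne y). \tag{E.1}$$

**Step 2: restriction to a great circle.** Extend $K_{l_*}$ to a polynomial that is harmonic and homogeneous of degree $l_*$ in each variable. We claim that $K_{l_*}(\bar z,z)\ne0$ for some $z\in\mathbb C^{m+1}$ with $z\cdot z=0$.

For $m\ge2$, the punctured cone $\{z\cdot z=0\}$ is a connected complex manifold. A holomorphic function on its square that vanishes at all pairs $(\bar z,z)$ vanishes identically. A homogeneous harmonic polynomial vanishing on the cone is divisible by $z\cdot z$, and is therefore zero. If the claim failed, applying this in each variable would give $K_{l_*}=0$.

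After scaling, $z=(e+ie')/2$ with $e,e'$ real and orthonormal. Put $x_\theta=e\cos(\theta/2)+e'\sin(\theta/2)$, so that $x_\theta\cdot x_{-\theta}=\cos\theta$. The function $K_l(x_\theta,x_{-\theta})$ is an even trigonometric polynomial in $\theta$ of degree at most $l$. It thus equals $p_l(\cos\theta)$ with $\deg p_l\le l$. For $l=l_*$, the coefficient of $e^{il_*\theta}$ is $K_{l_*}(\bar z,z)$, so $\deg p_{l_*}=l_*$.

The function $R(x_\theta,x_{-\theta})$ is a trigonometric polynomial in $\theta/2$. By (E.1) it is even and $2\pi$-periodic. We conclude that

$$\sum_{l\le l_*}p_l(t)g_l(t)\ \text{ is a polynomial on }[-1,1). \tag{E.2}$$

**Step 3: a pole that cannot cancel.** Let $\hat g(j)$ be the eigenvalue on $H_j$ of the operator with kernel $g(x\cdot y)$. For $j>l$,

$$\hat g_l(j)=\gamma_l(j):=\frac1{(j-l)(j+l+m-1)}.$$

By the Funk–Hecke formula and the Gegenbauer recurrence, multiplying $g$ by $t$ replaces $\hat g$ by $\mathcal L\hat g$, where

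$$(\mathcal L\gamma)(j)=\frac{(j+m-1)\gamma(j+1)+j\,\gamma(j-1)}{2j+m-1}.$$

By (E.2), the rational function $\sum_lp_l(\mathcal L)\gamma_l$ vanishes at all large integers. It therefore vanishes identically.

If the largest real pole of a rational function $\gamma$ is $s\ge0$, then the largest real pole of $\mathcal L\gamma$ is exactly $s+1$. So the largest pole of $\mathcal L^i\gamma_l$ is $l+i$. Our sum involves only $i\le l\le l_*$. Among these terms, only $\mathcal L^{l_*}\gamma_{l_*}$ has a pole at $2l_*$, and its coefficient is nonzero. This is a contradiction. ∎

**Lemma E.2.** *Every element of $\mathcal S$ equals $Q(W)$ for some finite sum $W$ of harmonics of degree greater than $2k$.*

*Proof.* Let $n_0=\dim\mathcal S$. By Lemma E.1, we can choose $n_0$ finite bands of degrees above $2k$, separated from one another by more than $2k$, such that the image $X_i$ of each band under $Q$ spans $\mathcal S$.

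Each $X_i$ is invariant under $SO(m+1)$. Every orbit in $\mathcal S$ has average zero, because an invariant symmetric operator on $H_l$ is scalar. So a linear functional that is nonnegative on $X_i$ vanishes on $X_i$, and hence on $\mathcal S$. The convex cone generated by $X_i$ is therefore all of $\mathcal S$.

We now use Bárány's colourful Carathéodory theorem for cones [Bár82]. It states that if a vector of $\mathbb R^{n_0}$ lies in the convex cone generated by each of $X_1,\dots,X_{n_0}$, then it is a nonnegative combination of one element from each $X_i$. Any element of $\mathcal S$ can thus be written as $\sum_i\alpha_iQ(W_i)$, with $\alpha_i\ge0$ and $W_i$ in the $i$-th band.

For $\phi,\phi'\in H_l$ and $i\ne i'$, the functions $W_i\phi$ and $G_l(W_{i'}\phi')$ have no degree in common. All cross terms vanish, and so

$$\sum_i\alpha_iQ(W_i)=Q\Big(\sum_i\sqrt{\alpha_i}\,W_i\Big).\qquad∎$$

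*Proof of Theorem 3.2.* By Lemma E.2, choose $W$ so that each $Q_l(W)$ is diagonal in the prescribed basis of $H_l$, with strictly increasing diagonal entries.

By Rellich's theorem [Kat76, Chapter VII], the eigenvalues of $-\Delta+tW$ near $\mu_l$, together with an orthonormal family of eigenfunctions, can be chosen analytic in $t$. Write one such pair as

$$\mu_l+ts_1+t^2s_2+\cdots,\qquad u_0+tu_1+\cdots.$$

Since $P_lWP_l=0$, the equation at order $t$ gives $s_1=0$ and $u_1\in-G_lWu_0+H_l$. Projecting the equation at order $t^2$ onto $H_l$ gives $Q_l(W)u_0=s_2u_0$. Hence the first $D$ eigenvalues are simple for small $t>0$. Their eigenfunctions converge, in order and up to sign and normalization, to $\phi_1,\dots,\phi_D$.

Let $\rho_t$ be the positive ground state of $-\Delta+tW$, scaled to have integral one, and let $E_t$ be its eigenvalue. By elliptic regularity, $\rho_t\to\rho_0$ in $C^\infty$. Moreover $\Delta\rho_t/\rho_t=tW-E_t$. By (C.1), $\Delta_{\rho_t}$ is conjugate to $-\Delta+tW-E_t$ through multiplication by $\sqrt{\rho_t}$. The theorem follows. ∎

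## Appendix F. Proof of Theorem 3.1

**Step 1: many separated targets.** Let $\Phi$ be a column vector listing orthonormal bases of $H_0,\dots,H_k$, where $k$ is minimal with $D_0+\dots+D_k>r$. For a skew-symmetric matrix $S$, let $\Phi^S$ consist of the first $r$ entries of $e^S\Phi$. We let $S$ range over a linear space $\mathfrak s$, chosen as follows.

- In part 1, $S$ couples only the first $s$ with the last $D_k-s$ basis functions of $H_k$. Then $\dim\mathfrak s=s(D_k-s)\ge cr^{2-2/m}$.
- In part 2, $S$ is block diagonal, with an arbitrary skew-symmetric block for each $H_l$ contained in the span of the first $r$ entries. Then $\dim\mathfrak s=\sum_lD_l(D_l-1)/2\ge cr^{2-1/m}$.

By volume comparison, the ball $\|S\|_{\rm F}\le1/10$ in $\mathfrak s$ contains $2^{\dim\mathfrak s}$ points at mutual distance at least $1/20$. Let $S,S'$ be two of them.

In part 1, let $\Pi_0$ project onto the first $r$ coordinates. The span of $\Phi^S$ has projector $\Pi_S=e^{-S}\Pi_0e^S$. We have $\|[S-S',\Pi_0]\|_{\rm F}=\|S-S'\|_{\rm F}$, so expanding in iterated commutators gives

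$$\|\Pi_S-\Pi_{S'}\|_{\rm F}\ge\big(1-2(e^{1/5}-1)\big)\|S-S'\|_{\rm F}\ge\frac1{40}.$$

The left side is at most $2\|\Phi^S-\mathbf O\Phi^{S'}\|_{L^2(\rho_0)}$ for every $\mathbf O\in\mathbb O_r$.

In part 2, the exponential series gives $\|e^S-e^{S'}\|_{\rm F}\ge1/40$. If $\mathbf O\ne\mathbf I$ is a diagonal sign matrix, then $\|\Phi^S-\mathbf O\Phi^{S'}\|_{L^2(\rho_0)}\ge2-2(e^{1/10}-1)>1$.

In both parts, therefore, the targets $\Phi^S$ are $1/80$-separated in $L^2(\rho_0)$ modulo the permitted matrices $\mathbf O$.

**Step 2: many separated networks.** Apply Theorem 3.2 to $e^S\Phi$. It gives $\rho\in\mathcal U_r$ with $\rho\ge\rho_0/4$ such that $F_r$ is within $10^{-3}$ of $\Phi^S$ in $L^2(\rho_0)$, up to signs. The hypothesis then provides a network within $3\cdot10^{-3}$ of a permitted rotation of $\Phi^S$. So $\mathcal F(r,\kappa,L,N)$ contains $2^{\dim\mathfrak s}$ networks at mutual distance greater than $1/200$ in $L^2(\rho_0)$.

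**Step 3: counting networks.** We use the standard rounding argument, as in [SH20]. Every output of these networks is nonzero, so $N\ge r$. After deleting neurons with no nonzero incoming weight or bias, all widths are at most $N$. There are then at most $CLN^2$ positions for a weight.

By induction over the layers, changing each weight by at most $\xi$ within $[-\kappa,\kappa]$ changes the output on $S^m$ by at most $(C\kappa N)^{L+1}\xi$. Round the weights to a grid containing zero, fine enough that this change is below $1/400$. The networks from Step 2 remain distinct. Hence

$$2^{\dim\mathfrak s}\le L\big(CLN^2(C\kappa N)^{L+2}\big)^N.$$

Taking logarithms gives $\dim\mathfrak s\le CNL\log(2\kappa N)$, which proves both parts. ∎
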